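\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Locking of Multi-Agent Systems with Connectivity Maintenance and Collision Avoidance: A Linear Lower Bound on the Critical Sensing Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $N$ ball-shaped agents of unit diameter, with a common sensing radius, which must avoid collisions and keep all their initial neighbors within range. Navigation schemes for such teams assume that the desired configuration can be reached. We ask how large the sensing radius must be before this assumption can be dropped in an obstacle-free workspace. In dimensions two and three, for large $N$, we prove a lower bound that holds for \emph{every} collision-free initial configuration in which each agent has another agent closer than $10^{-5}N$. For each of them there is an open interval of sensing radii above $10^{-5}N$ at which the constraint set has $2^{\Omega(N\log N)}$ connected components, and no controller can reach a target outside the initial component. The linear order is optimal. The proof constructs sparse rings of agents that are locked although each agent is held by only one link. In every dimension $n\ge2$ we also construct fully connected initial configurations, with sensing radius about $N/(\pi(n-1))$, from which the error to a certain admissible target never falls below about half that radius.
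\end{abstract}

\begin{IEEEkeywords}
Multi-Agent Systems, Connectivity Maintenance, Collision Avoidance, Feasibility, Lower Bounds, Tensegrity.
\end{IEEEkeywords}

\section{Introduction}

In \emph{multi-agent navigation} with limited sensing, the agents must stay far enough apart to be safe and close enough to exchange information. A standard way to meet the second requirement is to preserve the links that are present initially (see e.g., \cite{ando,ji}). Filotheou, Nikou and Dimarogonas \cite{fnd} combine both requirements, for uncertain ball-shaped agents in $\R^n$, in a decentralized model predictive controller. Their guarantee is restricted to \emph{feasible initial conditions}, those from which some admissible motion leads to the target. They motivate this restriction by two linked agents blocked by two obstacles \cite[Fig.~1]{fnd}. It is natural to hope that the restriction disappears when there are no obstacles and the sensing radius is generous. Since $N$ agents fit in a set of diameter $O(N^{1/n})$, a radius of that order might seem enough.

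The control literature offers partial information. In \cite{spanos}, network constraints are shown to have little effect on reachability when suitable topology control is used. The recent predictive scheme of \cite{geurts} preserves a connected spanning subgraph and is recursively feasible and collision-free. However, neither work determines which targets are reachable by solid agents with fixed links.

Closer results come from discrete geometry. The configuration space of $N$ hard balls in a box is connected when the box is of order $N$ diameters wide \cite{dlm,bbk}. Building on \cite{boroczky}, Kahle \cite{kahle} found planar packings at this scale in which no single disk can move; simultaneous motions are not excluded there. The sparse packings of \cite{dennis} resist simultaneous motions in dimensions two and three, but they use unequal radii and periodic boundaries, and their stability is checked numerically. The closest antecedent of our examples is the regular polygon with an odd number of sides, which maximizes the perimeter of a convex polygon for given diameter and number of sides \cite{reinhardt}. It gives a locked planar team. However, it needs a particular long cycle of links, and it does not stay locked in $\R^3$. In \cite{fnd}, each agent is only guaranteed one neighbor.

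The main contribution of this paper is a lower bound on the sensing radius that does not depend on a favorable or unfavorable choice of initial configuration. For $n\in\{2,3\}$ and large $N$, every collision-free initial configuration in which each agent has another within $10^{-5}N$ diameters has unreachable targets at some sensing radii above $10^{-5}N$ (Theorem~\ref{thm:every}). This covers convoys, dense swarms, and even teams made of isolated pairs. For every $n\ge2$ we obtain a linear lower bound for particular fully connected initial configurations, together with a position error of order $N$ under every controller (Theorem~\ref{thm:dim}). An elementary argument in the spirit of \cite{bbk} shows that the linear order cannot be exceeded. We use standard tools from tensegrity theory \cite{rw,connelly,cdr,ct}. To our knowledge, the locks with one link per agent, the reduction from arbitrary initial configurations, and the linear bound for $n\ge3$ are new.

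Section~\ref{sec:prelim} fixes the notation and recalls the rigidity tools. Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} gives the results. Numerical examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:concl}. The longer proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $a\cdot b$ for the inner product, and $\Z_m$ for the integers modulo $m$. A \emph{configuration} is a tuple $x=(x_1,\dots,x_M)\in(\R^n)^M$. We set
\[
\dist(x,y)=\min_g\Big(\sum_i\|g(x_i)-y_i\|^2\Big)^{1/2},
\]
where $g$ ranges over the isometries of $\R^n$. This continuous pseudometric vanishes exactly on congruent pairs.

\begin{definition}
A \emph{flex} of a configuration $q$, with respect to a set of index pairs, is a tuple $v\in(\R^n)^M$ such that
\[
\ell_{ij}(v)\triangleq(q_i-q_j)\cdot(v_i-v_j)=0
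\]
for each of these pairs. It is \emph{trivial} if $v_i=Kq_i+b$ for all $i$, with $K$ skew-symmetric and $b\in\R^n$.
\end{definition}

If $q$ affinely spans $\R^n$, the trivial flexes form a space of dimension $n(n+1)/2$. Every flex of a nondegenerate simplex in $\R^n$, with respect to its edges, is trivial.

\begin{definition}\label{def:lock}
A \emph{lock} of \emph{length} $D>1$ is a configuration $q$ that affinely spans $\R^n$ and has all mutual distances at least $1$, together with a set $\mathcal S$ of pairs at distance $1$ (\emph{contacts}) and a set $\mathcal C$ of pairs at distance $D$ (\emph{cables}), such that:
\begin{enumerate}
\item there are weights $\lambda_{ij}>0$ on $\mathcal S\cup\mathcal C$ satisfying, for every $i$,
\begin{equation}\label{eq:balance}
\sum_{j:\{i,j\}\in\mathcal C}\lambda_{ij}(q_i-q_j)=\sum_{j:\{i,j\}\in\mathcal S}\lambda_{ij}(q_i-q_j);
\end{equation}
\item every flex with respect to $\mathcal S\cup\mathcal C$ is trivial.
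\end{enumerate}
\end{definition}

These two conditions are the Roth--Whiteley criterion for infinitesimal rigidity of a tensegrity \cite{rw}. It is known that a rigid tensegrity stays confined when its constraints are slightly relaxed \cite{connelly,cdr}. We need the following form.

\begin{lemma}\label{lem:trap}
Let $q$ be a lock of length $D$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. Let $d\in(D,D+\delta)$ and $\gamma=(D+d)/(2D)$. If a continuous path $x(t)$ starts at $\gamma q$, keeps the pairs of $\mathcal S$ at distance at least $1$, and keeps the pairs of $\mathcal C$ at distance at most $d$, then $\dist(x(t),q)<\varepsilon$ for all $t\ge0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:trap}.
\end{proof}

In $\gamma q$ all distances exceed $1$, and every pair that was at distance at most $D$ in $q$ is at distance less than $d$.

\section{Problem Formulation}\label{sec:problem}

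\subsection{System Model}

We take the model of \cite{fnd} with $N$ identical agents in $\R^n$, $n\ge2$. The agents are balls whose diameter is the unit of length, and their sensing radius is $d>1$. Their dynamics, disturbances and controllers are arbitrary, provided that the positions $x_i(t)$ are continuous in time.

A configuration $x\in(\R^n)^N$ is \emph{collision-free} if $\|x_i-x_j\|>1$ for all $i\ne j$. The initial configuration $p=x(0)$ is collision-free, and it determines the \emph{links}
\[
\mathcal E(p,d)=\big\{\{i,j\}: i\ne j,\ \|p_i-p_j\|<d\big\}.
\]
The workspace is all of $\R^n$. A boundary or obstacles only remove motions, so our impossibility results also hold in any workspace in which the initial and desired configurations fit.

\subsection{Objectives}

Collision avoidance and connectivity maintenance require the team to remain in the open set
\[
\F(p,d)=\big\{x \text{ collision-free}:\ \|x_i-x_j\|<d\ \text{ for all }\{i,j\}\in\mathcal E(p,d)\big\}.
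\]
Its elements are the feasible desired configurations of \cite[Definition~8]{fnd}. We call them \emph{targets}. The objective is $x(t)\to x_{\rm des}$ for a given target $x_{\rm des}$.

The connected components of $\F(p,d)$ are open and path-connected. Hence the objective can be met only if $p$ and $x_{\rm des}$ lie in the same component. Otherwise $p$ is an infeasible initial condition in the sense of \cite[Definition~9]{fnd}. For undisturbed single integrators, lying in the same component is also sufficient.

\begin{definition}
The \emph{critical sensing radius} $d^\star(p)$ is the supremum of the radii $d>1$ for which $\F(p,d)$ is disconnected. It equals $1$ if there are none.
\end{definition}

\subsection{Problem Statement}

Thus $d^\star(p)$ is the smallest threshold above which every sensing radius lets $p$ be joined to every target by an admissible path.

\begin{problem}\label{problem}
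Determine how $d^\star(p)$ grows with $N$, and whether this growth can be reduced by choosing the initial configuration well, given that every agent must have a neighbor \cite[Assumption~3]{fnd}.
\end{problem}

\section{Main Results}\label{sec:main}

We first construct locks whose number of points is only linear in their length. We then assign agents to these points in a way that respects all the initial links.

\subsection{Sparse Locks}

Two kinds of locks are needed. The first can be occupied by agents that are all linked to each other.

\begin{lemma}\label{lem:tight}
Let $n\ge2$ and $m\ge5$, with $m$ even if $n=3$ and odd otherwise. There is a lock in $\R^n$ with $(n-1)m$ points whose length $D\ge m/\pi$ equals its diameter. Every point belongs to a contact and to a cable.
\end{lemma}

The second uses only one link per agent.

\begin{lemma}\label{lem:paired}
Let $n\in\{2,3\}$ and $m\ge5$, with $m$ odd if $n=2$ and even if $n=3$. There is a lock in $\R^n$ with $2(n-1)m$ points, each of which belongs to exactly one cable. For large $m$, the cables can be split into at most three classes so that the endpoints of each class form a set of diameter $D$, the length of the lock.
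\end{lemma}

\begin{property}\label{prop:size}
For fixed $n$, in each of these families, $D-m/\pi$ converges as $m\to\infty$. For large $m$, every point satisfies $D/2-1\le\|q_i\|\le D/2+1$.
\end{property}

\begin{proof}[Proof of Lemmas~\ref{lem:tight}, \ref{lem:paired} and Property~\ref{prop:size}]
Appendices~\ref{app:plane}, \ref{app:space} and~\ref{app:high} treat $n=2$, $n=3$ and $n\ge4$, respectively. Property~\ref{prop:size} is immediate from the coordinates and lengths given there.
\end{proof}

\subsection{The Critical Sensing Radius}

The next lemma sets the scale for the lower bounds. It is an analogue, for links, of the result of \cite[Theorem~5.1]{bbk} for boxes.

\begin{lemma}\label{lem:upper}
For every $n\ge2$, $N\ge2$ and collision-free $p$, it holds that $d^\star(p)\le N-1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

We can now state the main theorem.

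\begin{theorem}\label{thm:every}
Let $n\in\{2,3\}$ and let $d_0$ exceed a sufficiently large absolute constant. There are two nonempty open intervals $I_1,I_2\subset(d_0,d_0+1)$, depending only on $n$ and $d_0$, with the following property. Suppose that:
\begin{enumerate}
\item the number of agents satisfies $10^5d_0\le N\le(d_0/8)^n$;
\item $p$ is collision-free, and each agent has another agent at distance less than $d_0$ in $p$.
\end{enumerate}
Then, for at least one of the two intervals and for every $d$ in it, the set $\F(p,d)$ has at least $\lfloor d_0\rfloor!$ connected components. The targets in all components but one cannot be reached, even asymptotically, by any controller that respects the constraints.
\end{theorem}

\begin{proof}
The argument has three steps. First, the initial links contain either a large clique or three large groups of linked pairs with no links between the groups. Second, these agents can occupy a lock from Lemma~\ref{lem:tight} or Lemma~\ref{lem:paired}, respectively, while all other agents are placed in its empty interior. Third, by Lemma~\ref{lem:trap}, noncongruent assignments lie in different components. Appendix~\ref{app:every} carries out these steps.
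\end{proof}

\begin{corollary}\label{cor}
Let $n\in\{2,3\}$ and let $N$ be sufficiently large. Every collision-free $p$ in which each agent has another agent at distance less than $10^{-5}N$ satisfies
\[
10^{-5}N\le d^\star(p)\le N-1 .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:every} with $d_0=10^{-5}N$, and Lemma~\ref{lem:upper}.
\end{proof}

This answers Problem~\ref{problem} in the plane and in space. If the initial configuration may be chosen, we obtain a better constant, every dimension, and a large error.

\begin{theorem}\label{thm:dim}
Let $n\ge2$ and let $N$ be sufficiently large in terms of $n$. There is a nonempty open interval of sensing radii
\[
d>\frac{N}{\pi(n-1)}-1
\]
for each of which the following holds. There are an initial configuration $p$ in which all agents are linked, and a target $x_{\rm des}$ obtained from $p$ by exchanging two agents, such that every continuous trajectory in $\F(p,d)$ starting at $p$ satisfies
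\[
\max_i\|x_i(t)-x_{i,\rm des}\|>\frac{d-3}{2},\qquad\forall\,t\ge0 .
\]
\end{theorem}

\begin{proof}
Take the lock $q$ of Lemma~\ref{lem:tight} with the largest admissible $m\le N/(n-1)$. Then $m>N/(n-1)-2$, so $D>N/(\pi(n-1))-1$. Apply Lemma~\ref{lem:trap} with $\varepsilon=1/2$, taking $\delta<1$, and let $d\in(D,D+\delta)$.

Let $p$ consist of $\gamma q$ and of the fewer than $2(n-1)$ remaining agents, placed at mutual distances at least $2$ within distance $D/4$ of the origin. By Property~\ref{prop:size}, for large $N$ this configuration is collision-free and has diameter less than $d$.

Choose a contact $\{i,j\}$ and a cable $\{i,k\}$, and obtain $x_{\rm des}$ by exchanging $j$ and $k$. Then $\|x_{i,\rm des}-x_{j,\rm des}\|=\gamma D>d-1$. On the other hand, Lemma~\ref{lem:trap} gives $\|x_i(t)-x_j(t)\|<2$ for all $t$. The errors of agents $i$ and $j$ therefore sum to more than $d-3$.
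\end{proof}

\begin{remark}
Theorem~2 of \cite{fnd} concludes that the errors are ultimately bounded in terminal sets. By Theorem~\ref{thm:dim}, no controller can extend that conclusion to all collision-free initial conditions and all targets, with terminal sets of radius below $(d-3)/2$, under a hypothesis of the form $d\ge\varphi(N)$ with $\varphi(N)=o(N)$. This holds for centralized controllers, for every prediction horizon, and without obstacles or disturbances. Tightening the constraints by a sufficiently small margin, as in \cite{fnd}, does not help, since $p$ and $x_{\rm des}$ satisfy them strictly.
\end{remark}

\begin{remark}
The theorems bound a threshold. They do not assert that $\F(p,d)$ is disconnected for every smaller $d$. The intervals may be very short, and the locked configurations have nearly touching agents and nearly taut links. Theorem~\ref{thm:every} excludes convergence to a target, but does not bound the remaining error from below by a fixed amount. The constant $10^5$ has not been optimized.
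\end{remark}

\section{Numerical Examples}\label{sec:examples}

The following values come from the formulas in the appendices.

Consider a team that starts as isolated pairs, so that each agent has exactly one link. Assign the pairs to the cables of a lock from Lemma~\ref{lem:paired}. Exchanging two pairs gives a noncongruent assignment, so by Lemma~\ref{lem:trap} the set $\F(p,d)$ is disconnected for $d$ slightly above $D$. In the plane, this happens for $10$ agents at $D\approx2.405$ and for $62$ agents at $D\approx10.725$. In space, it happens for $128$ agents at $D\approx10.348$. Along these families $D/N$ tends to $1/(2\pi)$ and $1/(4\pi)$, respectively, and the locked team fills a fraction $O(D^{1-n})$ of its enclosing ball.

The simulation in \cite{fnd} uses three planar agents of unit diameter with $d=2$, which is the value $N-1$ of Lemma~\ref{lem:upper}. Its links form a path. If all three agents are linked instead, they can never be collinear, because the outer two would be more than $2$ apart. The orientation of their triangle is then invariant. Hence Lemma~\ref{lem:upper} is exact for $n=2$, $N=3$.

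\section{Conclusions}\label{sec:concl}

For identical ball-shaped agents that keep their initial links, obstacles are not the only source of infeasible navigation tasks. In dimensions two and three, the critical sensing radius of a large team is of order $N$ for every initial configuration satisfying the neighbor condition of Corollary~\ref{cor}. In each higher dimension, the same order holds for the worst initial configuration. We leave open the best constants, the extension of Lemma~\ref{lem:paired} to $n\ge4$, and the threshold for targets with a prescribed clearance.

\appendices

\section{Proof of Lemma \ref{lem:trap}}\label{app:trap}

Let $\psi(v)$ be the largest of the numbers $\ell_{ij}(v)$, $\{i,j\}\in\mathcal C$, and $-\ell_{ij}(v)$, $\{i,j\}\in\mathcal S$. Taking the inner product of \eqref{eq:balance} with $v_i$ and summing over $i$ gives
\[
\sum_{\mathcal C}\lambda_{ij}\ell_{ij}(v)-\sum_{\mathcal S}\lambda_{ij}\ell_{ij}(v)=0 .
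\]
If $\psi(v)\le0$, every term must vanish, so $v$ is a flex and hence trivial. By compactness and homogeneity, there is $\kappa>0$ such that $\psi(v)\ge\kappa\|v\|$ for all $v$ orthogonal to the trivial flexes.

Let $x$ satisfy the distance constraints of the lemma. Let $g$ attain $\dist(x,q)$, and put $v_i=g(x_i)-q_i$. Minimality gives $\sum_iv_i\cdot(K(q_i+v_i)+b)=0$ for all skew-symmetric $K$ and all $b$. Since $v_i\cdot Kv_i=0$, the vector $v$ is orthogonal to the trivial flexes. From
\[
\|x_i-x_j\|^2=\|q_i-q_j\|^2+2\ell_{ij}(v)+\|v_i-v_j\|^2
\]
we obtain $\ell_{ij}(v)\le(d^2-D^2)/2$ on $\mathcal C$ and $-\ell_{ij}(v)\le\|v\|^2$ on $\mathcal S$. Therefore
\begin{equation}\label{eq:gap}
\kappa\dist(x,q)\le\max\big\{(d^2-D^2)/2,\ \dist(x,q)^2\big\}.
\end{equation}
Put $\varepsilon_0=\min\{\varepsilon,\kappa/2\}$. Choose $\delta$ so small that $(d^2-D^2)/2<\kappa\varepsilon_0$ and $\dist(\gamma q,q)<\varepsilon_0$ for all $d\in(D,D+\delta)$. By \eqref{eq:gap}, the continuous function $\dist(x(t),q)$ never equals $\varepsilon_0$, so it stays below $\varepsilon_0$. \qed

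\section{Locks in the Plane}\label{app:plane}

In Appendices~\ref{app:plane}--\ref{app:high} we use
\[
\alpha=\frac{\pi}{m},\qquad R=\frac{1}{2\sin\alpha},\qquad \Delta=2R\cos\frac\alpha2=\frac{1}{2\sin(\alpha/2)}\ge\frac m\pi,
\]
and $e_j=(\cos j\alpha,\sin j\alpha)$ for $j\in\Z_{2m}$. Thus $R$ is the circumradius of the regular $m$-gon with unit sides. In this appendix $m$ is odd.

\subsection{The Polygon (Lemma~\ref{lem:tight})}

List the vertices of this $m$-gon as $s_t=Re_{(m-1)t}$, $t\in\Z_m$. The contacts are the sides $\{s_t,s_{t+2}\}$. The cables are the longest diagonals $\{s_t,s_{t+1}\}$, of length $D=\Delta$.

Both $2s_t-s_{t-1}-s_{t+1}$ and $2s_t-s_{t-2}-s_{t+2}$ are positive multiples of $s_t$, with factors independent of $t$. This gives \eqref{eq:balance}.

After subtracting a trivial flex, any flex vanishes at $s_0$ and $s_1$. Each $s_{t+2}$ is joined to $s_t$ and $s_{t+1}$ by nonparallel segments, so the flex vanishes everywhere by induction.

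\subsection{The Toothed Ring (Lemma~\ref{lem:paired})}

Let $R'=R\cos\alpha+\sqrt3/2$, which exceeds $R$. For $j\in\Z_{2m}$, put $q_j=Re_j$ if $j$ is even and $q_j=R'e_j$ if $j$ is odd. For odd $j$, the points $q_{j-1},q_j,q_{j+1}$ form an equilateral triangle with unit sides. These sides are the contacts. For fixed radii, distance increases with angular separation, so all distances are at least $1$. The cables are the pairs $\{j,j+m\}$. Each joins an odd index to an even one, so
\[
D=R+R'=\tfrac12\cot\tfrac\alpha2+\tfrac{\sqrt3}{2}.
\]

\emph{Balance.} Give the cables weight $1$, the contacts $\{j,j+1\}$ weight $\lambda=D/\sqrt3$, and the other contacts weight $\nu$. Then \eqref{eq:balance} holds at odd $j$. At even $j$ it reads
\[
D=2\lambda(R-R'\cos\alpha)+2\nu R(1-\cos2\alpha).
\]
Since $R-R'\cos\alpha=\sin(\alpha-\pi/3)<0$, its solution $\nu$ is positive.

\emph{Flexes.} Let $v$ be a flex, and put $\rho_j=v_j\cdot e_j$. On each triangle $v$ has the form $b+\theta Jq$, where $J$ is the rotation by $\pi/2$. At the vertices of that triangle, $\rho_i=b\cdot e_i$. Hence
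\begin{equation}\label{eq:rec}
\rho_{j-1}+\rho_{j+1}=2\rho_j\cos\alpha
\end{equation}
for odd $j$. The cables give $\rho_{j+m}=-\rho_j$. As $m$ is odd, \eqref{eq:rec} holds for even $j$ as well.

Subtract a translation so that $\rho_0=\rho_1=0$. Then all $\rho_j$ vanish, so $b=0$ on every triangle. Consecutive triangles share a vertex and therefore have the same $\theta$. Thus $v$ is trivial.

\emph{Classes.} Cut the circle into three equal arcs, and classify each cable by the direction of its odd endpoint. Two odd endpoints of one class are at distance at most $\sqrt3R'$, which is less than $D$ for large $m$. Any pair that includes an even endpoint is at distance at most $R+R'=D$. \qed

\section{Locks in Space}\label{app:space}

Let $m\ge6$ be even, and put $c=2R\sin(\alpha/2)=1/(2\cos(\alpha/2))$ and $h=\sqrt{1-c^2}$. Then $c^2<1/2<h^2$. For $L\in\{2,4\}$ consider the $Lm$ points
\[
q_{j,l}=\Big(Re_j,\ \big(l-\tfrac{L+1}{2}\big)h\Big),\qquad j\in\Z_{2m},\quad 1\le l\le L,\quad j\equiv l \pmod 2 .
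\]
They form a stack of $L$ staggered polygons, classically known as a Schwarz lantern. The contacts join $(j,l)$ to $(j\pm2,l)$ and to $(j\pm1,l\pm1)$, whenever these points exist. They have length $1$. All other distances are larger, since $2h>1$.

For Lemma~\ref{lem:tight}, take $L=2$, with cables from $(j,1)$ to $(j+m\pm1,2)$. These are the farthest pairs on different levels, and
\[
D^2=\Delta^2+h^2=4R^2-c^2+h^2>4R^2 .
\]
Hence $D$ is the diameter.

For Lemma~\ref{lem:paired}, take $L=4$, with cables from $(j,l)$ to $(j+m,l+2)$ for $l=1,2$. Each point has one cable, and $D^2=4R^2+4h^2$. The two values of $l$ give two classes, each of diameter $D$.

\subsection{Balance}

Give each cable weight $1$. Give the contacts between consecutive levels weight $1$, except between levels $2$ and $3$ when $L=4$, where the weight is $2$. The tangential components in \eqref{eq:balance} cancel by symmetry. The vertical components of both sides equal $-2h$ in the lower half of the stack and $2h$ in the upper half.

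The radial component of the left side is at least $2R$. The contacts between levels contribute at most $6R(1-\cos\alpha)<2R$ to the right side. On each level, the difference is supplied by a positive weight on the contacts within that level.

\subsection{Flex Equations for the Contacts}

Write a flex in radial, tangential and vertical components $(\rho,\tau,w)$. For two points whose angles differ by $\theta$ and whose heights differ by $H$, the flex equation is
\begin{equation}\label{eq:edge}
R(1-\cos\theta)(\rho+\rho')+R\sin\theta\,(\tau'-\tau)+H(w'-w)=0,
\end{equation}
where primes refer to the second point. The complexified space of flexes is invariant under $j\mapsto j+2$. It is therefore the direct sum of its subspaces of \emph{modes}
\[
(\rho,\tau,w)_{j,l}=(\rho_l,-\ii\tau_l,w_l)\exp(\ii j\omega),\qquad\omega=k\alpha,\quad k=0,\dots,m-1 .
\]
It suffices to show that the modes $k=0,1,m-1$ have dimension at most $2$ each and that the others vanish, because the trivial flexes already have dimension $6$.

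Put $C=\cos\alpha$, $X=\cos\omega$, $S=\sin\omega$ and $s=(-1)^k$. The contacts within level $l$ give
\begin{equation}\label{eq:hoop}
X\rho_l\sin\alpha+CS\tau_l=0 .
\end{equation}
For $l'=l\pm1$, subtract the equations of the two contacts from $(j,l)$ to $(j\pm1,l')$. This gives
\begin{equation}\label{eq:zig}
R(1-C)S\rho_{l'}-R\sin\alpha\,(X\tau_{l'}-\tau_l)+(l'-l)hSw_{l'}=0 .
\end{equation}

If $k=0$, then \eqref{eq:hoop} gives $\rho_l=0$, and \eqref{eq:zig} shows that all $\tau_l$ are equal. By \eqref{eq:edge}, all $w_l$ are equal too. This mode has dimension at most $2$.

Now let $k\ne0$, so that $S>0$. By \eqref{eq:hoop}, there are numbers $y_l$ with $(\rho_l,\tau_l)=y_l\,(CS,-X\sin\alpha)$. Set
\[
A=C+X^2>0,\qquad B=(1+C)X,\qquad W_l=\frac{hSw_l}{R(1-C)} .
\]
Then \eqref{eq:zig} becomes
\begin{equation}\label{eq:W}
W_l=By_{l-1}-Ay_l\quad(l>1),\qquad W_l=Ay_l-By_{l+1}\quad(l<L).
\end{equation}
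Thus $y$ determines the mode, and for $L=4$,
\begin{equation}\label{eq:y}
2Ay_{l+1}=B(y_l+y_{l+2}),\qquad l=1,2 .
\end{equation}
If $k\in\{1,m-1\}$, then $B\ne0$, so $y_1$ and $y_2$ determine the mode, and its dimension is at most $2$. It remains to prove that $y=0$ for $2\le k\le m-2$. In that range $|X|\le\cos2\alpha$, so
\begin{equation}\label{eq:sep}
C^2-X^2\ge(4C^2-1)(1-C^2)>1-C^2>0 .
\end{equation}

\subsection{The Cables for $L=2$}

For $\{l,l'\}=\{1,2\}$, subtract the equations of the two cables from $(j,l)$ to $(j+m\pm1,l')$:
\[
sR(1+C)S\rho_{l'}+R\sin\alpha\,(sX\tau_{l'}-\tau_l)+s(l'-l)hSw_{l'}=0 .
\]
Multiplying by $s/R$ and using \eqref{eq:W}, we get
\[
2(C^2-X^2)y_{l'}+(1+s)(1-C^2)Xy_l=0 .
\]
By \eqref{eq:sep}, this system of two equations is strictly diagonally dominant. Hence $y_1=y_2=0$.

\subsection{The Cables for $L=4$}

For $l=1,2$, the cable equation is $2R(\rho_l+s\rho_{l+2})+2h(sw_{l+2}-w_l)=0$. Multiply it by $S/(2R)$, and use \eqref{eq:W} together with $CS^2-(1-C)A=C^2-X^2$. The result is
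\begin{equation}\label{eq:cable}
(C^2-X^2)(y_l+sy_{l+2})+(1-C)(1+s)By_{l+1}=0 .
\end{equation}

If $s=-1$, then $y_1=y_3$ and $y_2=y_4$. Equation \eqref{eq:y} gives $Ay_2=By_1$ and $Ay_1=By_2$. Since $A^2-B^2=S^2(C^2-X^2)>0$, it follows that $y=0$.

If $s=1$, substitute \eqref{eq:y} into \eqref{eq:cable} and multiply by $A$. The coefficient of $y_l+y_{l+2}$ is
\[
A(C^2-X^2)+(1-C)B^2=S^2(C^3+X^2)>0 .
\]
So $y_1+y_3=y_2+y_4=0$. Now \eqref{eq:y} gives $y_2=y_3=0$, and again $y=0$. \qed

\section{Locks in Dimension $n\ge4$}\label{app:high}

Let $m$ be odd and let $s_t$ be the polygon of Appendix~\ref{app:plane}. Let $z_1,\dots,z_{n-1}$ be the vertices of a regular simplex in $\R^{n-2}$ with unit edges, centered at the origin. Put $q_{t,a}=(s_t,z_a)$. The contacts join $(t,a)$ to $(t\pm2,a)$ and to $(t,b)$, $b\ne a$. The cables join $(t,a)$ to $(t\pm1,b)$, $b\ne a$. All distances are at least $1$, and $D=\sqrt{\Delta^2+1}$ is the diameter.

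\emph{Balance.} With unit cable weights, the left side of \eqref{eq:balance} at $(t,a)$ is
\[
\big((n-2)(2s_t-s_{t-1}-s_{t+1}),\ 2(n-1)z_a\big).
\]
A positive weight on the polygon sides matches the first component, as in Appendix~\ref{app:plane}. Weight $2$ on the simplex edges matches the second.

\emph{Flexes.} Let $(u_{t,a},w_{t,a})\in\R^2\times\R^{n-2}$ be a flex. The simplex edges allow us to define
\[
f_t^{ab}=(z_a-z_b)\cdot w_{t,a}=(z_a-z_b)\cdot w_{t,b}=-f_t^{ba}.
\]
The cable equations read
\begin{equation}\label{eq:prism}
(s_t-s_{t+1})\cdot(u_{t,a}-u_{t+1,b})+f_t^{ab}-f_{t+1}^{ab}=0 .
\end{equation}
Adding the equations for $(a,b)$ and $(b,a)$ gives $E_{t,a}+E_{t,b}=0$, where $E_{t,a}=(s_t-s_{t+1})\cdot(u_{t,a}-u_{t+1,a})$. There are at least three indices $a$, so every $E_{t,a}$ vanishes. For fixed $a$, the vectors $u_{t,a}$ thus form a flex of the planar polygon lock. Hence $u_{t,a}=c_a+\theta_aJs_t$.

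The $z_a$ are affinely independent, so $c_a=c_0+Kz_a$ for some vector $c_0$ and matrix $K$. Subtracting the trivial flex $(s,z)\mapsto(c_0+Kz,-K^\top s)$, we may assume that all $c_a$ vanish. Then \eqref{eq:prism} becomes
\[
(\theta_b-\theta_a)R^2\sin\alpha+f_t^{ab}-f_{t+1}^{ab}=0 .
\]
Summing over $t$ gives $\theta_a=\theta_b$. After subtracting a rotation, $u=0$, and $f_t^{ab}$ does not depend on $t$. The vectors $z_a-z_b$, $b\ne a$, span $\R^{n-2}$, so $w_{t,a}$ does not depend on $t$ either. It is a flex of the simplex, and is therefore trivial. \qed

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}

Let $d>N-1$ and $x,y\in\F(p,d)$. Choose $\sigma>1$, smaller than all mutual distances in $x$ and in $y$, with $(N-1)\sigma<d$.

For a configuration $z$ and a unit vector $e$, let $U$ be the complement in $\R$ of the $N$ intervals of length $\sigma$ centered at the numbers $e\cdot z_k$. Put
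\[
g_{ij}(e,z)=\int_{e\cdot z_j}^{e\cdot z_i}\mathbf 1_U(\xi)\,d\xi .
\]
This function is Lipschitz in $z$, uniformly in $e$, and $g_{ij}=g_{i1}-g_{j1}$. With $a=|e\cdot(z_i-z_j)|$ and $\xi_+=\max\{\xi,0\}$, it satisfies
\[
(a-(N-1)\sigma)_+\le|g_{ij}|\le(a-\sigma)_+ .
\]
Let $\Phi_t$ be the flow of $\dot z_i=-\int g_{i1}(e,z)\,e\,d\mu(e)$, where $\mu$ is the uniform probability measure on the unit sphere. Along this flow, each distance $r=\|z_i-z_j\|>0$ satisfies
\[
\dot r=-\int|g_{ij}|\,\frac ar\,d\mu,\qquad\text{so}\qquad -(r-\sigma)_+\le\dot r\le0 .
\]
Thus no distance increases, and the condition $r\ge\sigma$ is preserved. In particular, $\Phi_t(x)$ and $\Phi_t(y)$ stay in $\F(p,d)$. Moreover, while $r\ge d$,
\[
\dot r\le-\int\big(d\,|e\cdot\hat e|-(N-1)\sigma\big)_+|e\cdot\hat e|\,d\mu(e),
\]
where $\hat e$ is any unit vector. The right side is a negative constant.

Since $n\ge2$, there is a path from $x$ to $y$ through configurations of distinct points. Multiply each configuration on it by $\max\{1,\sigma/r_{\min}\}$, where $r_{\min}$ is its smallest distance. This gives a path $\Gamma$ from $x$ to $y$ with all distances at least $\sigma$. By compactness, for large $T$ all distances along $\Phi_T(\Gamma)$ lie in $[\sigma,d)$. Hence $\Phi_T(x)$ and $\Phi_T(y)$ are joined in $\F(p,d)$, and so are $x$ and $y$. \qed

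\section{Proof of Theorem \ref{thm:every}}\label{app:every}

By Property~\ref{prop:size}, consecutive lengths in each family differ by $2/\pi+o(1)<1$. For large $d_0$ we can therefore choose a lock $q^1$ from Lemma~\ref{lem:tight} and a lock $q^2$ from Lemma~\ref{lem:paired} with lengths $D_1,D_2\in[d_0,d_0+1)$. For both, the parameter $m$ is $\pi d_0+O(1)$, so
\begin{equation}\label{eq:m}
3.12\,d_0<m<4d_0 .
\end{equation}
For $a=1,2$, let $\varepsilon_a$ be half the least positive value of $\dist$ between two relabelings of $q^a$. Let $\delta_a$ be given by Lemma~\ref{lem:trap} for $q^a$ and $\varepsilon_a$, and reduce it so that $I_a=(D_a,D_a+\delta_a)\subset(d_0,d_0+1)$. These intervals do not depend on $N$ or $p$.

\subsection{Selecting the Agents}

Tile $\R^n$ by half-open cubes of side $d_0/2$. Agents that start in the same cube are closer than $d_0$, so they are linked for every $d>d_0$.

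\emph{Case 1: some cube contains at least $8d_0$ agents.} Take $q=q^1$ and any $d\in I_1$. This lock has at most $2m<8d_0$ points. Assign agents of that cube to them. Every cable is then a link, and all assigned points are at mutual distance at most $D_1$.

\emph{Case 2: every cube contains fewer than $8d_0$ agents.} Take $q=q^2$ and any $d\in I_2$. Color the cubes by their integer coordinates modulo $9$, and keep a color whose cubes contain at least $N/9^n$ agents. Distinct cubes of this color are at least $4d_0$ apart.

From a kept cube with $r\ge2$ agents, form $\lfloor r/2\rfloor\ge r/3$ disjoint pairs. From a kept cube with one agent, form one pair, consisting of that agent and another agent closer than $d_0$. Each pair is a link, and each cube yields fewer than $4d_0$ pairs. Agents in pairs from different cubes are more than $2d_0>d$ apart, so they are distinct and not linked. The total number of pairs is at least
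\[
\frac{N}{3\cdot9^n}\ge\frac{10^5d_0}{2187}>24d_0 .
\]

Form a group by collecting all pairs from one cube after another until it has at least $4d_0$ pairs. It then has fewer than $8d_0$ pairs, so we can form three disjoint groups in this way. There are no links between different groups.

Each class of cables in Appendices~\ref{app:plane} and~\ref{app:space} has at most $m<4d_0$ members. Assign a different group to each class, and a different pair of that group to each of its cables. Every cable is then a link. If two assigned agents are linked, they belong to the same class, so their points are at distance at most $D_2$.

\subsection{Constructing Targets}

In either case, place the assigned agents at the corresponding points of $\gamma q$, with $\gamma$ as in Lemma~\ref{lem:trap}. Their mutual distances exceed $1$, and every link between two of them is shorter than $d$. By Property~\ref{prop:size}, their distances from the origin lie in $[d_0/2-1,\,d_0/2+2]$.

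Place all other agents at distinct points of $2\Z^n$ within distance $d_0/4$ of the origin. The inscribed cube shows that, for large $d_0$, the number of such points is at least
\[
\Big(\frac{d_0}{4\sqrt n}-1\Big)^n\ge\Big(\frac{d_0}{8}\Big)^n\ge N .
\]
The distance from any of these agents to any other agent is greater than $1$ and at most $3d_0/4+2<d$. The resulting configuration therefore belongs to $\F(p,d)$.

\subsection{Counting Components}

Let $k=\lceil m/3\rceil$. In Case~1, permute $k$ of the assigned agents among their points. In Case~2, some class has at least $k$ cables; permute $k$ of its pairs among their cables. Each permutation gives a target, by the same argument as above. We obtain $k!$ distinct relabelings of $q$, all on the same set of $M\le4m$ agents.

An isometry between two of these relabelings preserves the point set of $q$, and it is determined by the images of $n+1$ affinely independent points. Hence each relabeling is congruent to at most $M^{n+1}$ of them. By \eqref{eq:m}, $k>1.04\,d_0$ and $M<16d_0$. For large $d_0$, the number of pairwise noncongruent relabelings is thus at least
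\[
\frac{k!}{(16d_0)^4}\ge\lfloor d_0\rfloor! .
\]

Suppose that the targets built from two noncongruent relabelings $q'$ and $q''$ were joined by a path in $\F(p,d)$. Restrict the path to the $M$ assigned agents. It is collision-free, and every cable of $q'$ is a link. Lemma~\ref{lem:trap} therefore gives $\dist(\gamma q'',q')<\varepsilon_a$, where $q=q^a$. Applied to the constant path at $\gamma q''$, it also gives $\dist(\gamma q'',q'')<\varepsilon_a$. Hence $0<\dist(q',q'')<2\varepsilon_a$, which contradicts the choice of $\varepsilon_a$.

So these targets lie in at least $\lfloor d_0\rfloor!$ different components. Only one component contains $p$, and the last assertion of the theorem follows from Section~\ref{sec:problem}. \qed

\end{document}
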